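\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\renewcommand{\thesection}{\Roman{section}}
\theorembodyfont{\itshape}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theorembodyfont{\rmfamily}
\newtheorem{rem}{Remark}[section]
\newtheorem{assumpt}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\bf Polynomial-Time Approximation of the Joint Queue Length
Distribution in a FIFO Single-Server Queue with Many Independent Batch
Markovian Streams of Comparable Rates and Bounded Burstiness}
\end{center}
\begin{center}
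Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper is concerned with a FIFO single-server queue fed by $K$
independent, non-identical batch Markovian arrival streams, each with its own
general service time distribution. The cost of the matrix-analytic solution of
this queue is exponential in $K$. We assume that every stream mixes within a
bounded number of its own transitions, that its phase probabilities are bounded
below, that the work it brings satisfies a second moment bound, and that the
streams occupy a bounded number of time scales. We prove that the whole joint
queue length distribution is then within $\varepsilon$, in total variation, of
a matrix product form of polynomial size. A deterministic algorithm builds this
form from single-stream data. Its cost in real arithmetic is polynomial in $K$,
$1/(1-\rho)$, $1/\varepsilon$, the number of transitions per batch service
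time and the largest queue length of interest, where $\rho$ is the load. The
degree depends on the constants in the assumptions. The key fact is that the
superposed stream carries only $O(\log K)$ R\'enyi information about the $K$
initial phases. At fixed load and under an exponential moment bound, the cost
is linear in $K$ and subpolynomial in $1/\varepsilon$, for any number of time
scales.
\end{abstract}

\section{Introduction}

In this paper, we ask how much computation is needed to obtain the stationary
joint queue length distribution of a FIFO single-server queue with a large
number $K$ of independent batch Markovian arrival streams. The streams may
differ in their transition rates, batch sizes and service time distributions.

Queues with batch Markovian arrivals and i.i.d.\ services are solved by the
matrix-analytic method \cite{Luca91,Neut89}. With class-dependent services, the
virtual and actual waiting times were studied in \cite{He01,Taki94}, and the
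joint queue length distribution was obtained by Takine \cite{Taki01} for single
arrivals. Masuyama and Takine \cite{Masu03} treated batch arrivals and gave a
numerical procedure with truncation criteria. They closed with the observation
that the computation is inherently heavy when there are many classes.

For independent streams there are two reasons for this. The set of queue length
vectors is $K$-dimensional, and the phase of the superposed stream takes $2^K$
values even if every stream has only two phases. The second obstacle is the
classical state space explosion of statistical multiplexers, and it affects the
waiting time as well. Identical sources can be lumped \cite{Anic82}. For
non-identical sources, Kronecker algebra decomposes the spectral problem
\cite{Ster91}, but the number of boundary unknowns remains exponential in
general. Explicit means are known for special sources \cite{Taki03}. Otherwise
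one usually replaces the superposition by a small fitted model or by learned
descriptors \cite{Casa16,Heff86,Sher26}, and assesses the accuracy
experimentally.

Another line of work stores the stationary vector of a large Markov chain as a
product of matrices, called a tensor train \cite{Bolt16,Kres14,Osel11}. These
methods are efficient if the matrices can be kept small, and this is the point
that is hard to prove. Rank bounds are available for well-conditioned systems
with nearest neighbor interaction; see \cite{Gels26} and the references there.
They do not apply to our queue, in which all streams interact with one server
and the conditioning deteriorates as the load $\rho$ tends to one. We know of
no deterministic algorithm for this queue with a proven error bound and a cost
polynomial in $K$ and $1/(1-\rho)$.

We show that both obstacles can be removed for streams of bounded burstiness.
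This means a mixing condition and a second moment condition, governed by one
constant $\kappa$ (Assumption \ref{ass:1}). For the probability
$p(\vc{n},\vc{i})$ of queue lengths $\vc{n}$ and phases $\vc{i}$, we construct
matrices $\vc{A}_k(n_k,i_k)$ such that
\[
\sum_{\vc{n},\vc{i}}\bigl|p(\vc{n},\vc{i})
-\vc{A}_1(n_1,i_1)\vc{A}_2(n_2,i_2)\cdots\vc{A}_K(n_K,i_K)\bigr|\le\varepsilon .
\]
Their dimensions are at most
\[
\left(\frac{K^{\sigma}\omega}{(1-\rho)\varepsilon}\right)^{c},
\]
and a deterministic algorithm computes those with $n_k\le\bar n$ in at most
$(\bar n+1)^2$ times as many real operations. Here $c$ depends only on
$\kappa$, $\sigma$ is the number of dyadic time scales of the streams, and
$\omega$ measures the number of transitions during the service of a batch. For
streams of comparable rates, $\sigma$ is bounded. This is Theorem
\ref{thm:main}, the main result of the paper. It covers heavy traffic, where
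many classes are present at the same time. Theorem \ref{thm:fixed} treats fixed
load under an exponential moment condition. There the cost is
$K(\bar n+1)^2\varepsilon^{-o(1)}$ for every $\sigma$, whereas plain simulation
needs about $\varepsilon^{-2}$ samples to estimate one event of moderate
probability.

The main new ingredient is Theorem \ref{thm:info}. Suppose that we observe
several streams forever, without being told which stream produced each event.
Then we obtain only $O(\sigma\log K)$ R\'enyi information about their initial
phases. That a logarithmic R\'enyi bound leads to small matrix product forms is
a familiar principle for quantum spin chains \cite{Vers06}. We borrow three
further tools. The Poisson discretization of the virtual waiting time comes
from \cite{Masu03,Taki01}. The permanent bound for permutation mixtures is due
to Han and Niles-Weed \cite{Han24}. The control of ranks in an iteration by
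soft thresholding is due to Bachmayr and Schneider \cite{Bach17}.

The paper is organized as follows. Section \ref{sec:model} gives the model and
the assumptions. Section \ref{sec:wait} derives a stable recursion for the
virtual waiting time, and section \ref{sec:joint} converts its solution into
the joint queue length distribution. Section \ref{sec:info} proves the
information bound. Section \ref{sec:impl} presents the algorithm and proves the
two main theorems. Examples are given in section \ref{sec:ex}, and section
\ref{sec:end} concludes. Matrices and vectors are printed in bold, and $\vc{e}$
is a column vector of ones.

\section{Model}\label{sec:model}

A work-conserving server of unit speed serves customers in order of arrival.
They come from $K\ge2$ independent streams, indexed by $\K=\{1,\dots,K\}$.
Stream $k$ is a batch Markovian arrival process with phase space
$\M_k=\{1,\dots,M_k\}$. Transitions without arrivals are governed by
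$\vc{C}_k$, and those bringing $n\ge1$ customers of class $k$ by $\vc{D}_k(n)$.
The generator $\vc{Q}_k=\vc{C}_k+\sum_n\vc{D}_k(n)$ is irreducible, with
stationary vector $\vc{\pi}_k$. Service times are independent of one another
and of the arrivals. Those of class $k$ have distribution function $H_k$, with
$H_k(0)=0$ and convolution powers $H_k^{(n)}$ ($n\ge0$). We put
\[
\vc{W}_k(x)=\sum_{n=1}^{\infty}\vc{D}_k(n)H_k^{(n)}(x),\qquad
\rho=\sum_{k\in\K}\vc{\pi}_k\int_0^\infty x\,d\vc{W}_k(x)\vc{e},
\]
and assume that $\delta=1-\rho>0$, so that the queue is stable \cite{Loyn62}.

The joint phase $\vc{i}=(i_1,\dots,i_K)$ ranges over
$\M=\M_1\times\cdots\times\M_K$ and has stationary vector
$\vc{\pi}=\vc{\pi}_1\otimes\cdots\otimes\vc{\pi}_K$. For an $M_k\times M_k$
matrix $\vc{Y}$, we write $\vc{Y}^{[k]}$ for the Kronecker product with
$\vc{Y}$ in position $k$ and identity matrices elsewhere. Let
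$p(\vc{n},\vc{i})$ be the stationary probability that the phase is $\vc{i}$ and
that $n_k$ customers of class $k$ are in the system for each $k$. These numbers
form row vectors $\vc{p}(\vc{n})$. For any array, $\|\cdot\|_1$ is the sum of
the absolute values of its elements.

\begin{assumpt}\label{ass:1}
There are numbers $\kappa\ge2$, $\omega\ge1$ and positive
$\theta_k\ge\max_i|[\vc{C}_k]_{i,i}|$ such that, with
$\theta=\sum_k\theta_k$, the following hold for all $k\in\K$.
\begin{itemize}
\item[(a)] Every element of $\exp(\kappa\vc{Q}_k/\theta_k)$ is at least
$1/\kappa$.
\item[(b)] $\displaystyle \theta_k^{-1}\int_0^\infty
\left(\omega+\frac{(\theta x)^2}{\omega}\right)d\vc{W}_k(x)\vc{e}\le\kappa\vc{e}$.
\end{itemize}
We denote by $\sigma$ the number of distinct values of
$\lceil\log_2\theta_k\rceil$ ($k\in\K$).
\end{assumpt}

Condition (a) says that a stream forgets its phase within a bounded number of
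its own transitions. It implies that all elements of $\exp(t\vc{Q}_k)$
($t\ge\kappa/\theta_k$) and of $\vc{\pi}_k$ are at least $1/\kappa$, and hence
$M_k\le\kappa$. To read (b), think of $h=\omega/\theta$ as a typical batch
service time, and count a batch with work $x$ as $h+x^2/h$. Then the load of
stream $k$ in every phase is at most $\kappa$ times its share
$\theta_k/\theta$ of all transitions.

Assumption \ref{ass:1} is in force throughout. The next one is used only for
the result at fixed load.

\begin{assumpt}\label{ass:2}
Assumption \ref{ass:1} holds with $\omega=1$, and for all $k\in\K$,
\[
\theta_k^{-1}\int_0^\infty e^{\theta x/\kappa}d\vc{W}_k(x)\vc{e}\le\kappa\vc{e}.
\]
\end{assumpt}

A function of variables $a_1,\dots,a_m$ is a \emph{matrix product form of order
at most $R$} if it is given as $\vc{A}_1(a_1)\cdots\vc{A}_m(a_m)$, where the
first factor is a row vector, the last is a column vector, and all dimensions
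are at most $R$. The elements may have either sign. Orders add when forms are
added, by taking direct sums of the factors.

The letter $c$ denotes a constant that is at least one, depends only on
$\kappa$, and may change at each occurrence. We count operations on real
numbers. As usual, a QR or singular value decomposition of a matrix with
dimensions at most $r$ counts as $O(r^3)$ operations.

\section{Virtual Waiting Time Distribution}\label{sec:wait}

In this section, we express the virtual waiting time through a recursion that
does not amplify errors. We uniformize stream $k$ at rate $\theta_k$ and call
the epochs of its Poisson clock \emph{ticks}. Each tick receives a \emph{mark}
$J$, which is Poisson distributed with mean $\theta x$ if the tick brings work
$x$. With $\psi_j(x)=e^{-\theta x}(\theta x)^j/j!$, the mark and the new phase
at a tick of stream $k$ are governed by
\[
\vc{B}_k(j)=1\{j=0\}(\vc{I}+\theta_k^{-1}\vc{C}_k)
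+\theta_k^{-1}\int_0^\infty\psi_j(x)\,d\vc{W}_k(x),\qquad j\ge0 .
\]
Those at a tick of the superposition are governed by
$\vc{B}(j)=\sum_k(\theta_k/\theta)\vc{B}_k(j)^{[k]}$. The stationary mean mark
is $\rho$. By Assumption \ref{ass:1}(b), given the stream that ticks and its
phase before the tick,
\begin{equation}\label{eq:mom}
\Pr[J\ge1]\le\kappa/\omega,\qquad \E[J]\le\kappa/2,\qquad \E[J^2]\le2\kappa\omega .
\end{equation}
Under Assumption \ref{ass:2} we also have, with the same conditioning,
\begin{equation}\label{eq:expmom}
\E[(1+1/\kappa)^J]\le1+\kappa .
\end{equation}

Let $\vc{w}(x)$ be the row vector whose $\vc{i}$th element is the stationary
probability that the phase is $\vc{i}$ and the work in system is at most $x$.
We define
\[
\vc{v}(\ell)=\int_{[0,\infty)}\psi_\ell(x)\,d\vc{w}(x),\qquad \ell\ge0,
\]
and write $v(\ell,\vc{i})$ for its elements. We also need the time-reversed
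matrices
\[
[\widehat{\vc{B}}_k(j)]_{i,i'}=\frac{\pi_k(i')[\vc{B}_k(j)]_{i',i}}{\pi_k(i)},
\qquad
\widehat{\vc{B}}(j)=\sum_{k\in\K}\frac{\theta_k}{\theta}\widehat{\vc{B}}_k(j)^{[k]} .
\]
Consider the chain governed by the $\widehat{\vc{B}}(j)$, started from a phase
$X$ with distribution $\vc{\pi}$. Let $Z_t$ be the sum of its first $t$ marks,
and put $L=\sup_{t\ge0}(Z_t-t)$. The following lemma combines the
discretization of \cite{Masu03,Taki01} with the argument of Loynes
\cite{Loyn62}.

\begin{lem}\label{lem:loynes}
We have $\vc{w}(0)=\vc{v}(0)\vc{B}(0)$ and
$v(\ell,\vc{i})=\Pr[L=\ell,X=\vc{i}]$.
\end{lem}

\pf The Laplace--Stieltjes transforms of $\vc{w}$ and $\vc{W}_k$ satisfy
\[
\vc{w}^*(s)\Bigl[s\vc{I}+\sum_k(\vc{C}_k+\vc{W}_k^*(s))^{[k]}\Bigr]=s\vc{w}(0),
\qquad s>0;
\]
see \cite{Taki94} or \cite[Theorem III.1]{Masu03}. We put $s=\theta-\theta z$
and compare powers of $z$. With $*$ denoting convolution, this gives
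$\vc{w}(0)=\vc{v}(0)\vc{B}(0)$ and
\[
\vc{v}(0)=(\vc{v}*\vc{B})(0)+(\vc{v}*\vc{B})(1),\qquad
\vc{v}(\ell)=(\vc{v}*\vc{B})(\ell+1)\quad(\ell\ge1).
\]
Thus $\vc{v}$ is stationary for the chain whose level moves from $\ell$ to
$(\ell+J-1)^+$ at each tick. Take a two-sided stationary version of this chain
and read its marks backwards from time 0; they form the reversed chain. The
level at time 0 is the larger of $\max_{0\le s<t}(Z_s-s)$ and the level at time
$-t$ plus $Z_t-t$. Since $\rho<1$, the latter tends to $-\infty$ in
probability. Hence the level at time 0 is $L$. \qed

Fix an integer $T\ge2$ and let $L_T=\max_{0\le t\le T}(Z_t-t)$. We define
$v_T(\ell,\vc{i})=\Pr[L_T=\ell,X=\vc{i}]$ for $\ell<T$, and
$v_T(\ell,\vc{i})=0$ otherwise.

\begin{lem}\label{lem:trunc}
We have $\|v-v_T\|_1\le c\omega/(\delta^3T)$. Under Assumption \ref{ass:2},
$\|v-v_T\|_1\le c\delta^{-2}e^{-\delta^2T/c}$.
\end{lem}

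\pf If $Z_t<t$ for all $t\ge T$, then $L=L_T\le Z_T<T$. Therefore
\[
\|v-v_T\|_1\le2\Pr[Z_t\ge t\mbox{ for some }t\ge T].
\]
For fixed $t$, $Z_t$ has the same distribution in the reversed and forward
chains. We estimate it in the forward chain, whose phases we denote by
$S_0,S_1,\dots$. Put
\[
\vc{\mu}_k=\sum_jj\vc{B}_k(j)\vc{e},\qquad
\vc{f}_k=\theta_k\int_0^\infty e^{t\vc{Q}_k}
\bigl(\vc{\mu}_k-(\vc{\pi}_k\vc{\mu}_k)\vc{e}\bigr)dt .
\]
By (\ref{eq:mom}) and Assumption \ref{ass:1}(a), the elements of $\vc{f}_k$ are
bounded by $c$. Moreover
$\vc{\mu}_k+\theta_k^{-1}\vc{Q}_k\vc{f}_k=(\vc{\pi}_k\vc{\mu}_k)\vc{e}$. With
$f(\vc{i})=\sum_kf_k(i_k)$, it follows that
\[
Z_t-\rho t+f(S_t)-f(S_0)
\]
is a martingale, and each increment is bounded in absolute value by the current
mark plus $c$. Given which streams tick, $f(S_t)-f(S_0)$ is a sum of at most
$t$ independent centered terms bounded by $c$. Hence
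$\E[(Z_t-\rho t)^2]\le c\omega t$.

Let $t_r=T(1-\delta/2)^{-r}$. If $Z_t\ge t$ for an integer
$t\in[t_{r-1},t_r]$, then
$Z_{\lfloor t_r\rfloor}\ge t_{r-1}=(\rho+\delta/2)t_r$. By Chebyshev's
inequality, this has probability at most $c\omega/(\delta^2t_r)$. Summing over
$r\ge1$ gives the first bound.

Under Assumption \ref{ass:2}, we apply (\ref{eq:expmom}) to the martingale and
Hoeffding's lemma to $f(S_t)-f(S_0)$. The Cauchy--Schwarz inequality then gives
$\E[e^{s(Z_t-\rho t)}]\le e^{cs^2t}$ for $0\le s\le1/c$. Thus
$\Pr[Z_t\ge t]\le e^{-\delta^2t/c}$, and we sum over $t\ge T$. \qed

Let $\U=\{1,\dots,2T\}$. For $u\in\U$, consider the walk $u+s-Z_s$
($s=0,1,\dots$). Let $g_t(u,\vc{i})$ be the conditional probability, given
$X=\vc{i}$, that its first exit from $\U$ occurs by time $t$ and is downward.
Then $g_0=0$ and $g_{t+1}=\cT g_t$, where, in terms of column vectors,
\begin{equation}\label{eq:rec}
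(\cT g)(u)=\vc{e}-\sum_{j=0}^{u}\widehat{\vc{B}}(j)\vc{e}
+\sum_{j\ge0:\ u+1-j\in\U}\widehat{\vc{B}}(j)\,\vc{g}(u+1-j).
\end{equation}
A walk started from $u\le T$ cannot exit upward by time $T$. Hence, with the
convention $g_T(0,\vc{i})=1$,
\begin{equation}\label{eq:vT}
v_T(\ell,\vc{i})=\pi(\vc{i})\,[g_T(\ell,\vc{i})-g_T(\ell+1,\vc{i})],
\qquad 0\le\ell<T .
\end{equation}
For functions on $\U\times\M$ we use the norm given by
$\|g\|^2=\sum_{u,\vc{i}}\pi(\vc{i})g(u,\vc{i})^2$.

\begin{lem}\label{lem:nonexp}
For all $g$ and $g'$, we have $\|\cT g-\cT g'\|\le\|g-g'\|$.
\end{lem}

\pf Let $\cT_0$ be the linear part of $\cT$. It is substochastic, so
$(\cT_0h)^2\le\cT_0(h^2)$ pointwise. We multiply by $\pi(\vc{i})$, sum over $u$
and $\vc{i}$, and use $\vc{\pi}\sum_j\widehat{\vc{B}}(j)=\vc{\pi}$. This gives
$\|\cT_0h\|^2\le\|h\|^2$. \qed

\section{Joint Queue Length Distribution}\label{sec:joint}

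In \cite{Masu03}, $\vc{p}(\vc{n})$ is recovered from the distributions at
departures by a recursion that runs over all smaller $\vc{n}$ and contains
subtractions. We use instead a direct formula with nonnegative terms, obtained
by the standard device of looking at the age of the customer in service.

\subsection{Formula in terms of the virtual waiting time}

We define $\vc{F}_{k,s}(n)$ by
\[
\sum_{n=0}^\infty z^n\vc{F}_{k,s}(n)
=\Bigl[\vc{I}+\theta_k^{-1}\Bigl(\vc{C}_k+\sum_{n=1}^\infty z^n\vc{D}_k(n)\Bigr)\Bigr]^s .
\]
The numbers of arrivals in $s$ ticks of the superposition are then governed by
\begin{equation}\label{eq:F}
\vc{F}_s(\vc{n})=s!\sum_{s_1+\cdots+s_K=s}\ \bigotimes_{k\in\K}
\frac{(\theta_k/\theta)^{s_k}}{s_k!}\vc{F}_{k,s_k}(n_k).
\end{equation}
For $m\ge1$ and $r\ge0$, we further put
\[
\vc{E}_k(m,r)=\sum_{a=1}^\infty\vc{D}_k(a+m-1)
\int_0^\infty\bigl[H_k^{(a-1)}(y)-H_k^{(a)}(y)\bigr]\psi_r(y)\,dy .
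\]

\begin{thm}\label{thm:joint}
With $\vc{e}_k$ the $k$th unit vector,
\begin{equation}\label{eq:p}
\vc{p}(\vc{n})=1\{\vc{n}=\vc{0}\}\vc{v}(0)\vc{B}(0)
+\sum_{\ell,r\ge0}\sum_{k\in\K}\sum_{m=1}^{n_k}
\vc{v}(\ell)\vc{E}_k(m,r)^{[k]}\vc{F}_{\ell+r}(\vc{n}-m\vc{e}_k).
\end{equation}
\end{thm}

\pf For $\vc{n}=\vc{0}$, use Lemma \ref{lem:loynes}. Otherwise exactly one
customer is in service. Suppose that it is the $a$th member of a class $k$
batch of size $a+m-1$. Under FIFO, the system contains the last $m$ members of
this batch and all later arrivals, and nobody else.

The rate at which such batches arrive and find work in $dx$, classified by the
phase after the arrival, is $d\vc{w}(x)\vc{D}_k(a+m-1)^{[k]}$. The $a$th member
is in service at time $x+y$ after the arrival with probability
$H_k^{(a-1)}(y)-H_k^{(a)}(y)$. Given the new phase, later arrivals are
independent of the past and of the service times in the batch. Their numbers in
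time $x+y$ are governed by
\[
\sum_s\psi_s(x+y)\vc{F}_s(\cdot)=\sum_{\ell,r}\psi_\ell(x)\psi_r(y)\vc{F}_{\ell+r}(\cdot).
\]
By Campbell's formula, we obtain $\vc{p}(\vc{n})$ by integrating over $x$ and
$y$ and summing over $k$, $m$ and $a$. This is (\ref{eq:p}). \qed

For an array $\tilde v$, let $\Phi_T\tilde v$ denote the right side of
(\ref{eq:p}) with $\tilde v$ in place of $v$ and with $r$ restricted to $r<T$.

\begin{lem}\label{lem:stab}
With $J$ a stationary mark,
\[
\|p-\Phi_T\tilde v\|_1\le\kappa\|v-\tilde v\|_1+\E[(J-T)^+].
\]
The last term is at most $2\kappa\omega/T$, and at most $ce^{-T/c}$ under
Assumption \ref{ass:2}.
\end{lem}

\pf Since $\int_0^x\psi_r(y)dy=\theta^{-1}\sum_{j>r}\psi_j(x)$, telescoping in
$a$ gives
\[
\sum_m\vc{E}_k(m,r)=\frac{\theta_k}{\theta}\sum_{j>r}\vc{B}_k(j).
\]
Also $\sum_{\vc{n}}\vc{F}_s(\vc{n})$ is stochastic. Thus the terms of
(\ref{eq:p}) with $r\ge T$ have total mass $\E[(J-T)^+]$. By (\ref{eq:mom}),
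the linear map $\Phi_T$ has norm at most $1+\kappa/2\le\kappa$ with respect to
$\|\cdot\|_1$. The last assertion follows from (\ref{eq:mom}) and
(\ref{eq:expmom}). \qed

\subsection{Preservation of the matrix product form}

\begin{lem}\label{lem:assemble}
Suppose that $\tilde v(\ell,\cdot)$ is a matrix product form of order at most
$R$ for each $\ell<T$, and vanishes for $\ell\ge T$. Then $\Phi_T\tilde v$ is a
matrix product form of order at most $6T^3R$ in the variables
$(n_1,i_1),\dots,(n_K,i_K)$. Its factors with $n_k\le\bar n$ are computed from
the single-stream matrices in at most $K(\bar n+1)^2(TR)^c$ operations.
\end{lem}

\pf Fix $\ell,r<T$. Put $s=\ell+r$, and write
$\tilde v(\ell,\vc{i})=\vc{U}_1(i_1)\cdots\vc{U}_K(i_K)$. We enlarge the matrix
indices by a counter $t\in\{0,\dots,s\}$ and a flag $f\in\{0,1\}$. In the $k$th
factor, evaluated at $(n,i)$, the block from $(t,f)$ to $(t+s_k,f')$ is
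\[
\frac{(\theta_k/\theta)^{s_k}}{s_k!}\sum_{i'\in\M_k}\vc{U}_k(i')[\vc{Y}]_{i',i},
\qquad s_k\ge0,
\]
where
\[
\vc{Y}=\begin{cases}
\vc{F}_{k,s_k}(n), & f'=f,\\
\sum_{m=1}^n\vc{E}_k(m,r)\vc{F}_{k,s_k}(n-m), & (f,f')=(0,1).
\end{cases}
\]
All other blocks are zero. We start from $(0,0)$, end at $(s,1)$ and multiply
by $s!$. The flag selects the class in service, and the counter enforces the
constraint in (\ref{eq:F}). We thus obtain the $(\ell,r)$ term of
(\ref{eq:p}), with order at most $4TR$. The first term of (\ref{eq:p}) needs
only a flag and has order at most $2R$. Adding the $T^2+1$ forms gives the
stated order. The $\vc{F}_{k,s}(n)$ and the blocks are obtained by convolutions
in $n$, one stream at a time, which gives the operation count. \qed

\section{Information on the Phases in a Superposed Stream}\label{sec:info}

It remains to approximate $g_T$ by a matrix product form of small order. A
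group of streams affects $g_T$ only through the epochs and marks of its ticks,
and it does not matter which stream produced a tick. In this section we show
that such unlabeled observations say little about the initial phases. Queue
lengths do not appear here, and $n$ denotes a number of streams.

\subsection{Permutation mixtures}

The following lemma is obtained by the permanent method of Han and Niles-Weed
\cite{Han24}. We include a proof of the form that we need.

\begin{lem}\label{lem:perm}
Let $p_1,\dots,p_n$ be distributions on a countable set, with average $\bar p$
and with $\sum_y\max_kp_k(y)\le S$. Draw one independent sample from each
$p_k$, and let $\nu$ be the distribution of the samples arranged in uniformly
random order. Then
\[
\sum_{\vc{y}}\frac{\nu(\vc{y})^2}{\bar p^{\otimes n}(\vc{y})}\le e(n+1)^S .
\]
If some point $y_0$ has $p_k(y_0)\ge a>0$ for all $k$, the sum is also at most
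$e^{S/a^2}$.
\end{lem}

\pf Let $\vc{G}$ have elements $G_{k,l}=n^{-1}\sum_yp_k(y)p_l(y)/\bar p(y)$.
This matrix is positive semidefinite and stochastic, and its trace is at most
$S$. Let $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ be its eigenvalues. Expanding
$\nu^2$ shows that the sum in question is $(n^n/n!)\operatorname{per}\vc{G}$.

Let $\vc{z}$ be a circular complex Gaussian vector with covariance $\vc{G}$.
Then $\sum_k|z_k|^2$ is distributed as a sum of independent exponential
variables with means $\lambda_i$. Wick's formula and the arithmetic-geometric
mean inequality give
\[
\frac{n^n}{n!}\operatorname{per}\vc{G}=\frac{n^n}{n!}\E\Bigl[\prod_k|z_k|^2\Bigr]
\le\frac1{n!}\E\Bigl[\Bigl(\sum_k|z_k|^2\Bigr)^n\Bigr]
=\sum_{m_1+\cdots+m_n=n}\prod_i\lambda_i^{m_i}.
\]
For $0<t<1$, the last sum is at most
$t^{-n}\prod_i(1-t\lambda_i)^{-1}\le t^{-n}(1-t)^{-S}$. Taking $t=n/(n+1)$
proves the first bound. In the second case $G_{k,l}\ge a^2/n$, so that
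$\lambda_2\le1-a^2$. The last sum is then at most
$\prod_{i\ge2}(1-\lambda_i)^{-1}\le e^{S/a^2}$. \qed

\subsection{Streams on one time scale}\label{subsec:one}

We run the reversed streams independently in continuous time. Stream $k$ starts
from $\vc{\pi}_k$, ticks at rate $\theta_k$ and is governed by the
$\widehat{\vc{B}}_k(j)$. Merging the ticks of all $K$ streams gives the
reversed chain of section \ref{sec:wait}.

In this subsection, $k$ ranges over $n$ streams with a common value $s$ of
$\lceil\log_2\theta_k\rceil$. We divide time into blocks of length
$\tau=\kappa2^{1-s}$, so that $\kappa<\theta_k\tau\le2\kappa$. Let $X_{k,b}$ be
the phase of stream $k$ at time $b\tau$, and let $X_b=(X_{k,b})_k$. Let
$\vc{P}_k$ be the transition matrix over one block. Assumption \ref{ass:1}(a)
and time reversal give
\begin{equation}\label{eq:doeb}
[\vc{P}_k]_{i,i'}\ge\pi_k(i)[\vc{P}_k]_{i,i'}\ge\kappa^{-2}.
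\end{equation}
Let $w$ be the smallest positive integer with
$\kappa(1-\kappa^{-2})^w\le1/n$. Then $w\le c\log(2n)$, and
$[\vc{P}_k^w]_{i,i'}\le(1+1/n)\pi_k(i')$. Hence
\begin{equation}\label{eq:ends}
\Pr[X_0=\vc{i},X_w=\vc{i}']\le e\Pr[X_0=\vc{i}]\Pr[X_w=\vc{i}'].
\end{equation}

Let $Y_{k,b}$ be the \emph{word} of stream $k$ in block $b$, that is, the
finite sequence of its marks in $((b-1)\tau,b\tau]$. We use three
distributions of this word:
\begin{itemize}
\item $q_k$, its stationary distribution;
\item $r_k^{i,i'}$, its distribution given $X_{k,b-1}=i$ and $X_{k,b}=i'$;
\item $p_{k,b}$ ($1\le b\le w$), its random distribution given $X_{k,b-1}$ and
$X_{k,w}$.
\end{itemize}
By the Markov property,
\begin{equation}\label{eq:mix}
p_{k,b}=\E\bigl[r_k^{X_{k,b-1},X_{k,b}}\bigm|X_{k,b-1},X_{k,w}\bigr].
\end{equation}

\begin{lem}\label{lem:words}
The following hold.
\begin{itemize}
\item[(i)] $r_k^{i,i'}\le\kappa^2q_k$ and $p_{k,b}\le\kappa^2q_k$ pointwise.
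\item[(ii)] $\sum_y\max_kq_k(y)\le c$.
\item[(iii)] For $b<w$, the empty word has probability at least
$e^{-2\kappa}\kappa^{-2}$ under $p_{k,b}$.
\end{itemize}
\end{lem}

\pf Part (i) follows from (\ref{eq:doeb}) and (\ref{eq:mix}). For (ii), put
$\gamma(0)=1$ and $\gamma(j)=\min(\kappa/\omega,2\kappa\omega/j^2)$ for
$j\ge1$. By (\ref{eq:mom}), $\vc{B}_k(j)\vc{e}\le\gamma(j)\vc{e}$. Splitting
the sum at $j=\omega$ gives $\sum_j\gamma(j)\le1+5\kappa$. Now
\[
q_k(j_1,\dots,j_m)=e^{-\theta_k\tau}\frac{(\theta_k\tau)^m}{m!}
\vc{\pi}_k\vc{B}_k(j_m)\cdots\vc{B}_k(j_1)\vc{e}
\le\frac{(2\kappa)^m}{m!}\prod_{l=1}^m\gamma(j_l),
\]
and the right side sums to at most $e^{2\kappa(1+5\kappa)}$. For (iii), start
from phase $i$ at time $(b-1)\tau$. The probability of no tick in block $b$ and
of phase $i'$ at time $w\tau$ is
$e^{-\theta_k\tau}[\vc{P}_k^{w-b}]_{i,i'}\ge e^{-2\kappa}\kappa^{-2}$. The
conditional probability given $X_{k,w}=i'$ is no smaller. \qed

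Let $\bar q$ and $\bar p_b$ be the averages over $k$ of $q_k$ and $p_{k,b}$. We
measure their distance by
\[
\chi_b=n\sum_y\frac{(\bar p_b(y)-\bar q(y))^2}{\bar q(y)},\qquad
\chi=\sum_{b=1}^w\chi_b ,
\]
where words with $\bar q(y)=0$ are omitted. It is essential that the constant
$\beta_0$ in the next lemma does not decrease with $w$.

\begin{lem}\label{lem:chi}
There is $\beta_0\in(0,1]$, depending only on $\kappa$, such that
$\E[e^{\beta_0\chi}]\le e^{cw}$.
\end{lem}

\pf We first show that, for one stream, any functions $\zeta_b(i,i')$ with
$\E[\zeta_b(X_{k,b-1},X_{k,b})]=0$ and $|\zeta_b|\le z_b$ satisfy
\begin{equation}\label{eq:subg}
\E\Bigl[\exp\sum_{b=1}^w\E[\zeta_b\mid X_{k,b-1},X_{k,w}]\Bigr]
\le\exp\Bigl(c\sum_{b=1}^wz_b^2\Bigr),
\end{equation}
where $\zeta_b$ is short for $\zeta_b(X_{k,b-1},X_{k,b})$.

Reveal $X_{k,0},X_{k,1},\dots$ in turn. By (\ref{eq:doeb}), $\vc{P}_k$
contracts oscillations by the factor $1-\kappa^{-2}$. The increment at step $b$
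of the Doob martingale of $\sum_b\zeta_b$ is therefore bounded by
\[
2z_b+2\sum_{b'>b}(1-\kappa^{-2})^{b'-b-1}z_{b'},\qquad z_0=0 .
\]
By Young's convolution inequality, the squares of these bounds sum to at most
$c\sum_bz_b^2$. Next, the variables
$\E[\zeta_b\mid X_{k,b-1},X_{k,w}]-\zeta_b$ are bounded by $2z_b$, and they are
martingale differences when $X_{k,w}$ is revealed first. Hoeffding's lemma for
both martingales and the Cauchy--Schwarz inequality yield (\ref{eq:subg}).

Now put $\xi_k^{i,i'}=r_k^{i,i'}-q_k$. We equip the span of these finitely many
functions with the inner product
$\langle\xi,\xi'\rangle=\sum_y\xi(y)\xi'(y)/\bar q(y)$. It is finite because
$|\xi_k^{i,i'}|\le\kappa^2q_k\le\kappa^2n\bar q$. Define a positive
semidefinite operator $\Gamma$ on this space by
\[
\langle\phi,\Gamma\phi\rangle=\frac1n\sum_k\sum_{i,i'}\langle\phi,\xi_k^{i,i'}\rangle^2 .
\]
Each stream has at most $\kappa^2$ pairs $(i,i')$. Jensen's inequality and
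Lemma \ref{lem:words} give
\begin{align*}
\langle\phi,\Gamma\phi\rangle
&\le\frac{\kappa^6}{n}\sum_k\sum_yq_k(y)\frac{\phi(y)^2}{\bar q(y)^2}
=\kappa^6\langle\phi,\phi\rangle,\\
\operatorname{tr}\Gamma
&\le\frac{\kappa^6}{n}\sum_k\sum_y\frac{q_k(y)^2}{\bar q(y)}
\le\kappa^6\sum_y\max_kq_k(y)\le c .
\end{align*}

Let $G_1,\dots,G_w$ be standard Gaussian vectors in this space, independent of
one another and of the streams. Integrating over them shows that
\[
\E[e^{\beta_0\chi}]=\E\Bigl[\exp\Bigl(\sqrt{2\beta_0/n}
\sum_k\sum_b\langle G_b,p_{k,b}-q_k\rangle\Bigr)\Bigr].
\]
We now condition on the $G_b$ instead. The streams are independent, and by
(\ref{eq:mix}) we may apply (\ref{eq:subg}) to stream $k$ with
$\zeta_b(i,i')=\sqrt{2\beta_0/n}\,\langle G_b,\xi_k^{i,i'}\rangle$. Bounding
the maximum of $\zeta_b^2$ by the sum over $(i,i')$, we obtain
\[
\E[e^{\beta_0\chi}]\le\bigl(\E[e^{c_0\beta_0\langle G_1,\Gamma G_1\rangle}]\bigr)^w,
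\]
where $c_0\ge1$ depends only on $\kappa$. Take $\beta_0=1/(4c_0\kappa^6)$. The
eigenvalues of $2c_0\beta_0\Gamma$ are then at most $1/2$, and the inner
expectation is
\[
\det(I-2c_0\beta_0\Gamma)^{-1/2}\le\exp(2c_0\beta_0\operatorname{tr}\Gamma)\le e^c ,
\]
which proves the lemma. \qed

\subsection{The information bound}

Consider any nonempty set of reversed streams. Let $X$ be the vector of their
initial phases. Let $\Xi$ be the list of the epochs and marks of all their
ticks in $(0,\infty)$, without the names of the streams.

\begin{thm}\label{thm:info}
There is $\beta>0$, depending only on $\kappa$, with the following property.
There exist a probability measure $\mathsf{q}$ and, on an extended probability
space, a positive random variable $\Lambda$ such that
\begin{equation}\label{eq:dom}
\E\bigl[\Lambda^{-1}1\{X=\vc{i},\ \Xi\in A\}\bigr]\le\Pr[X=\vc{i}]\,\mathsf{q}(A)
\end{equation}
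for all $\vc{i}$ and all measurable $A$, and
$\E[\Lambda^\beta]\le K^{c\sigma}$.
\end{thm}

Here $\Lambda$ plays the role of a likelihood ratio with respect to a model in
which $\Xi$ is independent of $X$. The moment bound is the information bound of
R\'enyi order $1+\beta$ mentioned in the introduction.

\medskip
\pf Suppose first that the set consists of $n$ streams on one time scale, as in
subsection \ref{subsec:one}, so that $X=X_0$. For each $b\le w$, let $Y_b$ be
the $n$ words $Y_{k,b}$ arranged in an independent, uniformly random order. Let
$\cF_b$ be the $\sigma$-field generated by $X_w$, $X_0,\dots,X_b$ and
$Y_1,\dots,Y_b$. Given $\cF_{b-1}$, the words $Y_{k,b}$ are independent with
distributions $p_{k,b}$. The conditional distribution $\nu_b$ of $Y_b$ is thus
the mixture in Lemma \ref{lem:perm}. We define
\[
\Lambda=e\prod_{b=1}^w\frac{\nu_b(Y_b)}{\bar q^{\otimes n}(Y_b)} .
\]

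To prove (\ref{eq:dom}), we factor the joint mass function of $X_0,\dots,X_w$
and $Y_1,\dots,Y_w$, in abbreviated notation, as
\[
\Pr[X_0,X_w]\prod_{b=1}^w\nu_b(Y_b)\Pr[X_b\mid Y_b,X_{b-1},X_w].
\]
Division by $\Lambda$ replaces each $\nu_b$ with $\bar q^{\otimes n}$ and
contributes a factor $1/e$. Summing over $X_{w-1},\dots,X_1$ and using
(\ref{eq:ends}), we find
\begin{multline*}
\E\bigl[\Lambda^{-1}1\{X_0=\vc{i},X_w=\vc{i}',Y_1=\vc{y}_1,\dots,Y_w=\vc{y}_w\}\bigr]\\
\le\Pr[X_0=\vc{i}]\Pr[X_w=\vc{i}']\prod_{b=1}^w\bar q^{\otimes n}(\vc{y}_b).
\end{multline*}
Given $\cF_w$, the tick epochs of each word are uniform order statistics in its
block, independently for different words. After time $w\tau$ the streams
restart from $X_w$. The conditional distribution of $\Xi$ given $\cF_w$ is
therefore a kernel that depends only on $(X_w,Y_1,\dots,Y_w)$. Let $\mathsf{q}$
be the image under this kernel of the distribution
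$\Pr[X_w=\vc{i}']\prod_b\bar q^{\otimes n}(\vc{y}_b)$. Since $\Lambda$ is
$\cF_w$-measurable, (\ref{eq:dom}) follows.

For the moment bound, we write $\Lambda=e\,UU'e^{\chi}$ with
\[
U=\prod_{b=1}^w\frac{\nu_b(Y_b)}{\bar p_b^{\otimes n}(Y_b)},\qquad
U'=\prod_{b=1}^we^{-\chi_b}\frac{\bar p_b^{\otimes n}(Y_b)}{\bar q^{\otimes n}(Y_b)} .
\]
By Lemmas \ref{lem:perm} and \ref{lem:words}, the conditional mean of the $b$th
factor of $U$ given $\cF_{b-1}$ is at most $c$ for $b<w$, and at most
$e(n+1)^c$ for $b=w$. Hence $\E[U]\le c^{w-1}e(n+1)^c\le(2n)^c$. Next, the
arithmetic-geometric mean inequality gives
\[
\E\Bigl[\frac{\bar p_b^{\otimes n}(Y_b)}{\bar q^{\otimes n}(Y_b)}\Bigm|\cF_{b-1}\Bigr]
=\prod_k\sum_y\frac{p_{k,b}(y)\bar p_b(y)}{\bar q(y)}
\le\Bigl(1+\frac{\chi_b}{n}\Bigr)^n\le e^{\chi_b}.
\]
As $\chi_b$ is $\cF_{b-1}$-measurable, $\E[U']\le1$. With $\beta=\beta_0/3$,
H\"older's inequality and Lemma \ref{lem:chi} yield
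\[
\E[\Lambda^\beta]\le e\bigl(\E[U]^{\beta_0}\,\E[U']^{\beta_0}\,\E[e^{\beta_0\chi}]\bigr)^{1/3}
\le(2n)^c .
\]

A general set of streams splits into at most $\sigma$ independent groups, each
on one time scale. Let $\Lambda$ be the product of their variables, and let
$\mathsf{q}$ be the distribution obtained by merging independent samples from
their measures. Both bounds multiply over the groups, and $2n\le K^2$. \qed

\section{Implementation of the Recursion}\label{sec:impl}

We now run the recursion (\ref{eq:rec}) on matrix product forms in the
variables $u,i_1,\dots,i_K$. A shift of $u$ affects only the first factor.
Multiplication by $\widehat{\vc{B}}(j)$ at most doubles the order, by means of
a flag as in Lemma \ref{lem:assemble}. Thus $\cT$ turns order $R$ into order at
most $cTR$, and the order has to be reduced after each step. Ordinary
truncation of singular values might amplify earlier errors. Following
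\cite{Bach17}, we use soft thresholding, which cannot.

For $0\le d<K$, let $[g]_d$ be the matrix with elements
$\pi(\vc{i})^{1/2}g(u,\vc{i})$, whose rows are indexed by $(u,i_1,\dots,i_d)$
and columns by $(i_{d+1},\dots,i_K)$. Its Frobenius norm is $\|g\|$. For a
threshold $\alpha\ge0$, let $\cS_dg$ be obtained by replacing each singular
value $s$ of $[g]_d$ with $(s-\alpha)^+$. With $\|\cdot\|_*$ the sum of the
singular values, we use the following facts
\cite[Lemmas 2.2 and 2.3]{Bach17}:
\begin{gather}
\cS_dg\ \mbox{ minimizes }\ \tfrac12\|h-g\|^2+\alpha\|[h]_d\|_*\ \mbox{ over }h,
\label{eq:prox}\\
\|\cS_dg-\cS_dg'\|\le\|g-g'\| .\label{eq:soft}
\end{gather}

Put $\cS=\cS_{K-1}\circ\cdots\circ\cS_0$. If $g$ is a form of order $R$, then
$\cS g$ is computed in $K(TR)^c$ operations by the standard rounding procedure
\cite{Bach17,Osel11}. One sweep of QR decompositions orthogonalizes the
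factors. A second sweep exposes the singular values at $d=0,\dots,K-1$ in turn,
shrinks them and drops those that become zero. The order of the result is at
most $\|g\|^2/\alpha^2$ if $\alpha>0$. If $\alpha=0$, the function is unchanged
and its order is reduced to $\max_d\operatorname{rank}[g]_d$.

\subsection*{Numerical algorithm for $p$}

\noindent{\bf Input.} The accuracy $\varepsilon\in(0,1/2]$, the largest queue
length $\bar n$ of interest in each class, and the single-stream data
$\vc{\pi}_k$, $\vc{C}_k$, $\vc{D}_k(n)$, $\vc{B}_k(j)$ and $\vc{E}_k(m,r)$ for
$n,m\le\bar n$, $j\le2T$ and $r<T$.

\medskip\noindent{\bf Step 1.} Choose $T$ and $\alpha$ as in the proof of
Theorem \ref{thm:main} or \ref{thm:fixed}.

\medskip\noindent{\bf Step 2.} Set $\tilde g_0=0$, and compute
$\tilde g_{t+1}=\cS(\cT\tilde g_t)$ for $t=0,\dots,T-1$.

\medskip\noindent{\bf Step 3.} Define $\tilde v$ by (\ref{eq:vT}) with
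$\tilde g_T$ in place of $g_T$, and by zero for $\ell\ge T$.

\medskip\noindent{\bf Step 4.} Compute the factors of
$\tilde p=\Phi_T\tilde v$ with $n_k\le\bar n$ by Lemma \ref{lem:assemble}.

\begin{rem}
Suppose, as in \cite{Masu03}, that the batch size is of discrete phase type,
$\vc{D}_k(n)=\vc{a}\vc{R}^{n-1}(\vc{I}-\vc{R})\vc{e}\,\vc{D}_k$. Put
$\gamma=H_k^*(\theta-\theta z)$ and
$\vc{b}=(\vc{I}-\gamma\vc{R})^{-1}(\vc{I}-\vc{R})\vc{e}$. Then
\begin{align*}
\sum_jz^j\vc{B}_k(j)&=\vc{I}+\theta_k^{-1}(\vc{C}_k+\gamma\,\vc{a}\vc{b}\,\vc{D}_k),\\
\sum_rz^r\vc{E}_k(m,r)&=\frac{1-\gamma}{\theta(1-z)}\vc{a}\vc{R}^{m-1}\vc{b}\,\vc{D}_k .
\end{align*}
The input is thus obtained by power series arithmetic from the numbers
$\int\psi_j\,dH_k$, which the algorithm of \cite{Masu03} also uses.
\end{rem}

\subsection{Polynomial bound at all loads}

The information bound enters through the following lemma.

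\begin{lem}\label{lem:shrink}
There is $c_1$, depending only on $\kappa$, such that for $0<\eta<1$ and
$\alpha\le(\eta/K^\sigma)^{c_1}$,
\[
\|\cS_dg_t-g_t\|^2\le4T\eta,\qquad 0\le d<K,\quad t\ge0 .
\]
\end{lem}

\pf Split $\vc{i}$ into $\vc{i}'=(i_1,\dots,i_d)$ and
$\vc{i}''=(i_{d+1},\dots,i_K)$. We apply Theorem \ref{thm:info} to the streams
$k>d$. The marks of the reversed chain are obtained by merging $\Xi$ with the
ticks of the other streams, which are independent of it. Hence
\[
g_t(u,\vc{i})=\E[f(u,\vc{i}',\Xi)\mid X=\vc{i}'']
\]
for a function $f$ with values in $[0,1]$. By Markov's inequality,
$\Pr[\Lambda>\Lambda_0]\le\eta$ for
$\Lambda_0=(K^{c\sigma}/\eta)^{1/\beta}$. We choose $c_1$ so that
$\alpha\Lambda_0\le\eta$, and put
\[
h(u,\vc{i})=\E[f(u,\vc{i}',\Xi)1\{\Lambda\le\Lambda_0\}\mid X=\vc{i}''] .
\]
Then $0\le g_t-h\le\Pr[\Lambda>\Lambda_0\mid X=\vc{i}'']$, so that
$\|g_t-h\|^2\le2T\eta$.

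By (\ref{eq:dom}), the measure
$\Pr[\Lambda\le\Lambda_0,\Xi\in\cdot\mid X=\vc{i}'']$ has a density
$\varphi(\vc{i}'',\cdot)\le\Lambda_0$ with respect to $\mathsf{q}$. Thus
\[
h(u,\vc{i})=\int f(u,\vc{i}',\xi)\,\varphi(\vc{i}'',\xi)\,\mathsf{q}(d\xi).
\]
Since $\vc{\pi}$ is a product measure, this expresses $[h]_d$ as an average of
matrices of rank at most one and norm at most $\sqrt{2T}\Lambda_0$. Therefore
$\|[h]_d\|_*\le\sqrt{2T}\Lambda_0$. Finally, (\ref{eq:prox}) and $T\ge2$ give
\[
\|\cS_dg_t-g_t\|^2\le\|h-g_t\|^2+2\alpha\|[h]_d\|_*
\le2T\eta+2\sqrt{2T}\eta\le4T\eta ,
\]
as required. \qed

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{ass:1} holds, and let $0<\varepsilon\le1/2$ and
\[
\Delta=\frac{K^\sigma\omega}{(1-\rho)\varepsilon}.
\]
For suitable $T$ and $\alpha$, the algorithm yields a matrix product form
\[
\tilde p(\vc{n},\vc{i})=\vc{A}_1(n_1,i_1)\cdots\vc{A}_K(n_K,i_K)
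\]
of order at most $\Delta^c$ with $\|p-\tilde p\|_1\le\varepsilon$. It computes
the factors with $n_k\le\bar n$ in at most $(\bar n+1)^2\Delta^c$ operations.
The constant $c$ depends only on $\kappa$.
\end{thm}

\pf By Lemma \ref{lem:trunc}, we can take
$T=\lceil c\omega/(\delta^3\varepsilon)\rceil$ so that
\begin{equation}\label{eq:half}
\kappa\|v-v_T\|_1+2\kappa\omega/T\le\varepsilon/2 .
\end{equation}
We put $\eta=(\varepsilon/(8\kappa KT^2))^2$ and
$\alpha=(\eta/K^\sigma)^{c_1}$.

Repeated use of (\ref{eq:soft}) and the triangle inequality shows that
\[
\|\cS h-g\|\le\|h-g\|+\sum_{d}\|\cS_dg-g\|
\]
for all $g$ and $h$. Take $h=\cT\tilde g_t$ and $g=g_{t+1}$. Lemmas
\ref{lem:nonexp} and \ref{lem:shrink} then give
\[
\|\tilde g_{t+1}-g_{t+1}\|\le\|\tilde g_t-g_t\|+2K\sqrt{T\eta}.
\]
Hence $\|\tilde g_t-g_t\|\le\varepsilon/(4\kappa\sqrt T)$ for all $t\le T$. By
(\ref{eq:vT}) and the Cauchy--Schwarz inequality,
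\[
\|\tilde v-v_T\|_1\le2\sqrt T\,\|\tilde g_T-g_T\|\le\varepsilon/(2\kappa).
\]
Together with Lemma \ref{lem:stab} and (\ref{eq:half}), this proves
$\|p-\tilde p\|_1\le\varepsilon$.

Since $0\le g_{t+1}\le1$, we also have $\|\cT\tilde g_t\|\le\sqrt{2T}+1$. Every
$\tilde g_t$ therefore has order at most $(\sqrt{2T}+1)^2/\alpha^2\le\Delta^c$,
and Step 2 takes at most $\Delta^c$ operations. Step 3 increases the order by
at most one. Lemma \ref{lem:assemble} bounds the order and the cost in
Step 4. \qed

\begin{rem}
The threshold in this proof is a worst-case choice. For any $\alpha$, Lemma
\ref{lem:nonexp} gives
$\|\tilde g_T-g_T\|\le\sum_{t<T}\|\tilde g_{t+1}-\cT\tilde g_t\|$. The right
side can be evaluated during Step 2, so the error caused by a larger threshold
can be bounded after the run.
\end{rem}

\subsection{Subpolynomial dependence on the accuracy at fixed load}

Under Assumption \ref{ass:2}, the horizon $T$ is logarithmic in
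$1/\varepsilon$ and does not depend on $K$. It is then enough to bound the
exact ranks. We do so by counting monomial multisymmetric polynomials.

\begin{lem}\label{lem:rank}
If $T\ge e^{4\kappa^2}$, then $\operatorname{rank}[g_t]_d\le\exp(cT/\log T)$
for all $t\le T$ and $0\le d<K$.
\end{lem}

\pf We pad all matrices $\widehat{\vc{B}}_k(j)$ with zeros to dimension
$\lfloor\kappa\rfloor$. A \emph{monomial} $\phi$ consists of a phase $a_0$ and
a nonempty finite multiset of triples $(j,a,a')$, where $j\ge0$ and the phases
lie in $\{1,\dots,\lfloor\kappa\rfloor\}$. Its weight $|\phi|$ is the sum of
$j+1$ over its triples, and its value at stream $k$ is
\[
\phi(k,i_k)=1\{i_k=a_0\}\prod_{(j,a,a')}\frac{\theta_k}{\theta}[\widehat{\vc{B}}_k(j)]_{a,a'} .
\]
With a multiset $\{\phi_1,\dots,\phi_r\}$ of monomials we associate the
function
\begin{equation}\label{eq:sym}
\sum_{\substack{k_1,\dots,k_r>d\\ \text{distinct}}}\ \prod_{l=1}^r\phi_l(k_l,i_{k_l})
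\end{equation}
of $(i_{d+1},\dots,i_K)$. The empty multiset gives the constant one.

Stop the walk defining $g_t$ at time $t$ or at its first exit from $\U$,
whichever is earlier. Then $1-g_t(u,\vc{i})$ is a sum of terms
$[\widehat{\vc{B}}(j_1)\cdots\widehat{\vc{B}}(j_s)\vc{e}]_{\vc{i}}$ with
$s\le T$ and $\sum_lj_l<u+s$. In each of them $\sum_l(j_l+1)\le4T$.

We expand such a term according to the stream that ticks at each position. Fix
the positions assigned to each stream $k\le d$, and fix the partition of the
remaining positions by stream. Expanding the matrix product for each part over
phase paths, and summing over the distinct streams $k>d$ that occupy the parts,
gives a sum of functions (\ref{eq:sym}). Hence, for fixed $(u,i_1,\dots,i_d)$,
$g_t$ lies in the span of the functions (\ref{eq:sym}) with total weight at
most $4T$.

It remains to count these multisets. There are at most $\kappa^2$ triples of
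each weight. For $0<x\le1$,
\[
-\sum_{j\ge1}\log(1-e^{-xj})=\sum_{m\ge1}\frac1{m(e^{xm}-1)}\le\frac2x,
\qquad\mbox{so}\qquad
\sum_\phi e^{-x|\phi|}\le\kappa e^{2\kappa^2/x}.
\]
The number of multisets is therefore at most
\[
e^{4Tx}\prod_\phi\bigl(1-e^{-x|\phi|}\bigr)^{-1}
\le\exp\Bigl(4Tx+\frac{2\kappa}{x}e^{2\kappa^2/x}\Bigr).
\]
With $x=4\kappa^2/\log T$, the exponent is
$16\kappa^2T/\log T+\sqrt T\log T/(2\kappa)\le cT/\log T$. \qed

\begin{thm}\label{thm:fixed}
Suppose that Assumption \ref{ass:2} holds, with any $\sigma$, and let
$0<\varepsilon\le1/2$. For some
$T\le c(1-\rho)^{-2}\log(1/((1-\rho)\varepsilon))$, the algorithm with
$\alpha=0$ yields a matrix product form $\tilde p$ of order at most
$\exp(cT/\log T)$ with $\|p-\tilde p\|_1\le\varepsilon$. It computes the
factors with $n_k\le\bar n$ in at most $K(\bar n+1)^2\exp(cT/\log T)$
operations. In particular, for fixed $\kappa$ and $\rho$, the bound on the
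order is independent of $K$ and the cost is
\[
K(\bar n+1)^2\,\varepsilon^{-O(1/\log\log(1/\varepsilon))},\qquad\varepsilon\to0 .
\]
\end{thm}

\pf Take $T=\lceil c\delta^{-2}\log(1/(\delta\varepsilon))\rceil$. For a
sufficiently large $c$, we have $T\ge e^{4\kappa^2}$, and Lemmas
\ref{lem:trunc} and \ref{lem:stab} give $\|p-\Phi_Tv_T\|_1\le\varepsilon$.
Since $\alpha=0$, we have $\tilde g_t=g_t$ and $\tilde v=v_T$. By Lemma
\ref{lem:rank}, each iterate has order at most $R=\exp(cT/\log T)$. Step 2
therefore costs $K(TR)^c$ operations, and Lemma \ref{lem:assemble} gives the
rest. \qed

\section{Examples}\label{sec:ex}

We check the assumptions for two standard families. In both, $a\ge1$ is a fixed
number, $\rho<1$, and all parameters may differ from stream to stream.

\medskip\noindent{\bf Example 1.}
Consider $K$ independent batch interrupted Poisson streams, which for $K=2$ is
the arrival model of Case I in \cite{Masu03}. Suppose that all switching rates
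lie in $[1/(a\tau),a/\tau]$, where $1\le\tau\le K$. Suppose also that the batch
arrival rates in the active phase are at most $a/K$, and that the work in a
batch has second moment at most $a$.

We take $\theta_k=2a/\tau$ and $\omega=\theta=2aK/\tau$. The left side of
Assumption \ref{ass:1}(b) is at most $a(1+a)\vc{e}$. The two off-diagonal
elements of $\vc{Q}_k/\theta_k$ lie in $[1/(2a^2),1/2]$, so the elements of
$\exp(\kappa\vc{Q}_k/\theta_k)$ are at least $(1-e^{-\kappa/a^2})/(2a^2)$. Thus
Assumption \ref{ass:1} holds with $\kappa=4a^2$ and $\sigma=1$. The model has
$2^K$ phases, but the cost in Theorem \ref{thm:main} is polynomial in $K$,
$1/(1-\rho)$, $1/\varepsilon$ and $\bar n$, uniformly in $\tau$. Service times
may be deterministic or have heavy tails with finite variance.

\medskip\noindent{\bf Example 2.}
Take any $K$ irreducible batch Markovian arrival processes with at most $a$
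phases. Suppose that their total transition rates are at most $a$, and that the
nonzero off-diagonal elements of their generators are at least $1/a$. Suppose
also that the work in a batch, given the phase before its arrival, has second
moment at most $a$. We multiply the rates of process $k$ by $s_k>0$, where
$\sum_ks_k=1$. The choice $s_k=1/K$ is the usual many-sources scaling of a
multiplexer.

We take $\theta_k=as_k$ and $\omega=1$, so that $\theta=a$. The left side of
Assumption \ref{ass:1}(b) is at most $(1+a^3)\vc{e}$. Following a shortest path
between two phases bounds the elements of $\exp(t\vc{Q}_k/\theta_k)$, $t\ge1$,
from below in terms of $a$. Hence Assumption \ref{ass:1} holds with $\kappa$
depending only on $a$. If the ratios $s_k/s_l$ are bounded, Theorem
\ref{thm:main} gives a polynomial cost. If the work in a batch also has a
uniformly bounded exponential moment, Theorem \ref{thm:fixed} applies to
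arbitrary weights $s_k$.

\section{Concluding Remarks}\label{sec:end}

We showed that the exponential size of the state space does not force an
exponential cost when the streams are independent, have bounded burstiness and
occupy a bounded number of time scales. At every load below one, the joint
queue length distribution has an approximate product form in which scalars are
replaced by matrices of polynomial size.

Independence is needed only between groups of classes. A stream may be replaced
by a process of the kind studied in \cite{Masu03}, carrying up to $r$
correlated classes. Then $n_k$ becomes a vector, and $\vc{W}_k$ and the sum in
(\ref{eq:p}) also run over the classes of the group. The analysis of $g_t$ uses
only $\vc{C}_k$ and $\vc{W}_k$ and is unchanged, while the convolutions in
Step 4 cost $(\bar n+1)^{2r}$ in place of $(\bar n+1)^2$.

The results have limits. The exponent $c$ given by the proof is large, and we
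have neither optimized it nor tested the algorithm numerically. The error bound
is absolute rather than relative. If the rates of the streams are spread over a
range polynomial in $K$, then $\sigma$ may be of order $\log K$, and Theorem
\ref{thm:main} gives only a quasi-polynomial bound. We do not know whether the
exponent can be made independent of $\sigma$ or $\kappa$.

\end{document}
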